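# SHARP SWITCHING EXPONENTS FOR THE LOCAL CONVERGENCE OF A LINE SEARCH FILTER SEQUENTIAL ADAPTIVE CUBIC REGULARIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search filter sequential adaptive cubic regularization algorithm with second order corrections selects its acceptance test by comparing the τ-th power of the predicted reduction with the φ-th power of the constraint violation. We determine the ratios ψ = φ/τ that guarantee fast convergence for runs converging to a regular solution, when the subproblems are solved exactly. With exact Hessians, convergence is Q-quadratic for ψ < 3/2 and two-step Q-quadratic for ψ < 3. Under the Dennis–Moré condition, it is Q-superlinear for ψ ≤ 1 and two-step Q-superlinear for ψ ≤ 2. Polynomial examples with step halving and a constant regularization parameter show that all four ranges are sharp, including their endpoints. Beyond the two-step ranges, convergence can be linear. For the Wächter–Biegler method with the same correction, we weaken the classical requirement $s_f>2s_\theta$ to $s_f>s_\theta$ and show that this is also sharp.

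**Keywords.** Cubic regularization; Line search filter; Local convergence; Maratos effect; Switching condition.

**2020 MSC.** 49M37, 65K05, 90C30, 90C55.

## 1. INTRODUCTION

Adaptive regularization using cubics [1] has been extended to equality constrained optimization by composite step techniques [2, 3]. Pei et al. [4] combined it with a filter line search [5, 6], which needs no penalty parameter. Gao [7] added a second order correction along an arc, in the manner of [8], and studied local convergence.

The algorithm of [7] requires a decrease of the objective function whenever a *switching condition* holds. Up to scaling factors, this condition reads
$$(\text{predicted reduction})^\tau>\kappa_h\,(\text{constraint violation})^\phi .$$
Put $\psi=\phi/\tau$. The analysis in [7] assumes $\phi<1/2$ and $\tau\ge1$, so that $\psi<1/2$. The experiments in the same paper use $\phi=2.01$ and $\tau=2$, so that $\psi=1.005$. This leads to our question: *for which exponents does the second order correction remove the Maratos effect?*

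The closest earlier result is that of Wächter and Biegler [9]. Their exponents $s_\theta,s_f$ play the roles of $\phi,\tau$, and their hypothesis $s_f>2s_\theta$ is again $\psi<1/2$. The IPOPT values $s_f=2.3$, $s_\theta=1.1$ respect it [10]. Larger ratios occur in global convergence theory [11], and [12] uses $\psi=2$. Other local analyses put the Lagrangian in the filter [13], allow nonmonotone steps [14, 15], or use a merit function [3]. Chin [16] obtained a two-step superlinear rate for a different filter line search with corrections. We know of no work that determines the admissible exponents.

We consider runs that converge to a solution satisfying linear independence and second order sufficiency. The data are $C^3$, the tangential subproblem is solved exactly, and the parameters are as in Algorithm 1. Theorem 3.5 and Section 4 give the following classification.

| Hessians | Unit steps eventually | Rejections can recur, but are isolated | Every unit step can be rejected |
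|---|---|---|---|
| Dennis–Moré | $\psi\le1$: Q-superlinear | $1<\psi\le2$: two-step Q-superlinear | $\psi>2$: can be linear |
| Exact | $\psi<3/2$: Q-quadratic | $3/2\le\psi<3$: two-step Q-quadratic | $\psi\ge3$: can be linear |

The negative statements use step halving and a constant regularization parameter. In particular, the exponents of the experiments in [7] guarantee a Q-superlinear rate with exact Hessians, but not under the Dennis–Moré condition assumed there. For $\psi\ge3/2$ and exact Hessians, we give a cubic problem on which this rate fails from a residual, Lebesgue null subset of an open set of starting points. The Wächter–Biegler method has a single threshold, at $\psi=1$ (Theorems 3.6 and 4.5).

The reason for the two thresholds is geometric. A corrected unit step can be rejected only very near the level set $\{f=f(x_*)\}$. At distance $r$ from $x_*$, the constraint violation on this set ranges from order $r^2$ to order $r$. With exact Hessians the model error is of order $r^3$, which gives the ratios $3/2$ and $3$. We take two ideas from [9]: comparing filter entries through an exact penalty function, and using the switching condition to bound the violation.

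Section 2 recalls the algorithm. Section 3 proves the convergence rates, Section 4 proves their sharpness, and Section 5 concludes.

**Notation.** Norms are Euclidean. A subscript $k$ denotes evaluation at $x_k$. For a matrix $A$ of full row rank, $A^+=A^T(AA^T)^{-1}$.

## 2. DEVELOPMENT OF THE ALGORITHM

We study
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{2.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^3$. Let $g=\nabla f$, let $A$ be the Jacobian of $c$, and put $h=\|c\|$ and $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$. Given a symmetric matrix $H_k$ and $\sigma_k>0$, the model is
$$m_k(d)=f_k+g_k^Td+\tfrac12d^TH_kd+\tfrac13\sigma_k\|d\|^3 .$$

The normal step is $n_k=-A_k^+c_k$. The tangential step $t_k$ minimizes
$$(g_k+H_kn_k)^Tt+\tfrac12t^TH_kt+\tfrac13\sigma_k\|t\|^3\quad\text{over }t\in\ker A_k .$$
The full step, the correction and the trial points are
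$$d_k=n_k+t_k,\qquad w_k=-A_k^+c(x_k+d_k),\qquad x_k(\alpha)=x_k+\alpha d_k+\alpha^2w_k .$$
We call $x_k(1)$ the *unit trial*. If $P_k$ is the orthogonal projector onto $\ker A_k$, then
$$P_k(g_k+H_kd_k)+\sigma_k\|t_k\|t_k=0. \tag{2.2}$$
The step is used only if, for fixed positive $\beta_1,\beta_2,\beta_3$,
$$\|n_k\|\le\beta_1\min\{1,\beta_2\sigma_k^{-\beta_3/2}\}\,\sigma_k^{-1/2}. \tag{2.3}$$

Let $\Delta_k=m_k(0)-m_k(d_k)$. The tests printed in [7] use $\Delta_k(\alpha)=\Delta_k$ for every $\alpha$, while the proof of [7, Lemma 3.3] uses $\Delta_k(\alpha)=m_k(0)-m_k(\alpha d_k)$. All our results hold for both definitions. The switching condition is
$$\Delta_k(\alpha)>0\quad\text{and}\quad \Delta_k(\alpha)^\tau(\alpha\sqrt{\sigma_k})^{\tau-1}>\kappa_hh_k^\phi . \tag{2.4}$$
When it holds, the trial point $x=x_k(\alpha)$ must satisfy
$$f(x)\le f_k-\mu\Delta_k(\alpha). \tag{2.5}$$
When it fails, the trial point must satisfy
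$$h(x)\le(1-\gamma_h)h_k\quad\text{or}\quad f(x)\le f_k-\gamma_fh_k. \tag{2.6}$$
The filter $\mathcal F_k$ is built from the blocks
$$\mathcal G_j=\{(h,f):h\ge(1-\gamma_h)h_j,\ f\ge f_j-\gamma_fh_j\}.$$

The smallest permitted step size $\alpha_k^{\min}$ is given by [7, (2.13)], with safety factor at most one. We use only two of its properties: $\alpha_k^{\min}\le\gamma_h$, and $\alpha_k^{\min}=0$ if $h_k=0$, $\Delta_k>0$ and $g_k^Td_k<0$.

**Algorithm 1** (the algorithm of [7], with unrestricted $\phi$).

0. Choose $\phi,\kappa_h>0$, $\tau\ge1$, $\mu\in(0,\frac12)$, $\gamma_f\in(0,1)$, $0<\gamma_h<\tau_1\le\tau_2<1$ and $0<\sigma_{\min}\le\sigma_0\le\sigma_{\max}$. Choose $x_0$, $H_0$ and $h_{\max}>h(x_0)$. Set $\mathcal F_0=\{(h,f):h\ge h_{\max}\}$ and $k=0$.
1. Terminate if $x_k$ is a KKT point.
2. If (2.3) fails, go to Step 5. Otherwise compute $d_k$ and $w_k$, and set $\alpha=1$.
3. Line search.
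   - 3.1. If $\alpha<\alpha_k^{\min}$, go to Step 5.
   - 3.2. If $(h,f)(x_k(\alpha))\in\mathcal F_k$, go to Step 3.5.
   - 3.3. If (2.4) and (2.5) hold, set $x_{k+1}=x_k(\alpha)$ and $\mathcal F_{k+1}=\mathcal F_k$, and go to Step 4.
   - 3.4. If (2.4) fails and (2.6) holds, set $x_{k+1}=x_k(\alpha)$ and $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal G_k$, and go to Step 4.
   - 3.5. Replace $\alpha$ by a number in $[\tau_1\alpha,\tau_2\alpha]$ and go to Step 3.1.
4. Choose $H_{k+1}$ and $\sigma_{k+1}\in[\sigma_{\min},\sigma_{\max}]$. Increase $k$ by one and go to Step 1.
5. Restoration. Find $x_{k+1}$ satisfying (2.6) with $(h,f)(x_{k+1})\notin\mathcal F_k$. Set $\mathcal F_{k+1}=\mathcal F_k\cup\mathcal G_k$ and go to Step 4.

The requirement $\gamma_h<\tau_1$ is added here. It is mild, since $\gamma_h=10^{-5}$ in [7]. The rule for updating $\sigma_k$ plays no role in Section 3.

## 3. LOCAL CONVERGENCE RATE

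A KKT point $x_*$ with multiplier $\lambda_*$ is called *regular* if $A(x_*)$ has full row rank and $W=\nabla^2_{xx}\mathcal L(x_*,\lambda_*)$ is positive definite on $\ker A(x_*)$.

**Assumptions L.**

- **(L1)** The algorithm generates an infinite sequence that converges to a regular KKT point $x_*$, and each $A_k$ has full row rank.
- **(L2)** The matrices $H_k$ are bounded, and $H_k$ is positive semidefinite on $\ker A_k$.
- **(L3)** $(H_k-W)d_k=o(\|d_k\|)$.

We also consider a stronger form of the Dennis–Moré condition (L3):

- **(E)** $(H_k-W)d_k=O(\|d_k\|^2)$.

Write
$$e_k=x_k-x_*,\qquad r_k=\|e_k\|,\qquad F(x)=f(x)-f(x_*),\qquad q(x)=\tfrac12(x-x_*)^TW(x-x_*).$$
Since $d_k\ne0$ away from KKT points, we may define
$$\varepsilon_k=r_k+\sigma_k\|d_k\|+\frac{\|(H_k-W)d_k\|}{\|d_k\|}.$$

Under Assumptions L we have $n_k\to0$, and (2.2) gives $\sigma_k\|t_k\|^2\le\|P_k(g_k+H_kn_k)\|\to0$. Hence $d_k\to0$ and $\varepsilon_k\to0$. This also shows that (L3) is equivalent to condition (L5) of [7].

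Lemma 3.1 below gives $\|d_k\|/r_k\to1$, so (E) implies $\varepsilon_k=O(r_k)$. It also follows that (E) holds for *exact Hessians*, by which we mean $H_k=\nabla^2_{xx}\mathcal L(x_k,\lambda_k)$ with $\lambda_k-\lambda_*=O(r_k)$. The least squares multipliers $\lambda_k=(A_k^+)^Tg_k$ have this property.

Taylor expansion of $\mathcal L(\cdot,\lambda_*)$ gives
$$F(x)=\lambda_*^Tc(x)+q(x)+O(\|x-x_*\|^3). \tag{3.1}$$
The matrix $W+KA(x_*)^TA(x_*)$ is positive definite for large $K$. Therefore there are $\kappa_0,\kappa_1>0$ and a neighborhood $U$ of $x_*$ on which, with $\nu=\|\lambda_*\|+1$,
$$q(x)\ge2\kappa_0\|x-x_*\|^2-\kappa_1h(x)^2,\qquad F(x)+\nu h(x)\ge\kappa_0\|x-x_*\|^2. \tag{3.2}$$

At a feasible iterate, (2.2) and (L2) give $g_k^Td_k<0$ and $\Delta_k(\alpha)>0$ for all $\alpha\in(0,1]$. Thus (2.4) holds, $\alpha_k^{\min}=0$, and no block is added to the filter. Only finitely many iterates lie outside $U$. Consequently there is $\bar h>0$ such that, for all $k$,
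$$\mathcal F_k\subset\{(h,f):h\ge\bar h\}\cup\bigcup_{j<k,\ x_j\in U}\mathcal G_j. \tag{3.3}$$

The next four lemmas use only the regularity of $x_*$, the bound $\sigma_k\le\sigma_{\max}$ and (3.3). Their constants depend only on the problem, the parameters and $\bar h$. They therefore also apply, with $\bar h=h_{\max}$, to any initial part of a run that stays in $U$.

**Lemma 3.1.** *If $\varepsilon_k$ is sufficiently small, then uniformly in $\alpha\in[0,1]$,*
$$e_k+d_k=O(\varepsilon_kr_k),\qquad x_k(\alpha)-x_*=(1-\alpha)e_k+O(\varepsilon_kr_k), \tag{3.4}$$
$$c(x_k(\alpha))=(1-\alpha)c_k+O(r_k^3), \tag{3.5}$$
$$-g_k^Td_k=F_k+q_k+O(\varepsilon_kr_k^2). \tag{3.6}$$
*Moreover, both $f_k-f(x_k(\alpha))$ and $m_k(0)-m_k(\alpha d_k)$ have the form*
$$\alpha F_k+\alpha(1-\alpha)q_k+O(\varepsilon_kr_k^2). \tag{3.7}$$

*Proof.* The first estimate is the classical Dennis–Moré argument; compare [17]. We have
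$$g_k=A_k^T\lambda_*+We_k+O(r_k^2),\qquad A_kd_k=-c_k,\qquad \|t_k\|\le\|d_k\|.$$
By (2.2),
$$P_kW(e_k+d_k)=O(r_k^2+\varepsilon_k\|d_k\|),\qquad A_k(e_k+d_k)=O(r_k^2).$$
The map $v\mapsto(PWv,Av)$ is injective at $x_*$, so it is uniformly bounded below nearby. Hence $e_k+d_k=O(r_k^2+\varepsilon_k\|d_k\|)$. For small $\varepsilon_k$ this gives $\|d_k\|\le2r_k$ and $e_k+d_k=O(\varepsilon_kr_k)$.

Put $B=\frac12\nabla^2c(x_k)[d_k,d_k]$. Then $c(x_k+d_k)=B+O(r_k^3)$ and $w_k=O(r_k^2)$, which completes (3.4). Next,
$$c(x_k(\alpha))=c_k+\alpha A_kd_k+\alpha^2(A_kw_k+B)+O(r_k^3),$$
and (3.5) follows.

By (3.1), (3.4) and (3.5),
$$F(x_k(\alpha))=(1-\alpha)\lambda_*^Tc_k+(1-\alpha)^2q_k+O(\varepsilon_kr_k^2).$$
Substituting $\lambda_*^Tc_k=F_k-q_k+O(r_k^3)$ gives (3.7) for the actual reduction. Finally,
$$-g_k^Td_k=\lambda_*^Tc_k+2q_k+O(\varepsilon_kr_k^2),\qquad \tfrac12d_k^TH_kd_k=q_k+O(\varepsilon_kr_k^2),$$
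and $\sigma_k\|d_k\|^3=O(\varepsilon_kr_k^2)$. These give (3.6), and (3.7) for the model reduction. □

We call an index $k$ a *record* if $r_k\le r_j$ for all $j\le k$.

**Lemma 3.2.** *If $k$ is a record and $\varepsilon_k$ is sufficiently small, then $(h,f)(x_k(1))\notin\mathcal F_k\cup\mathcal G_k$.*

*Proof.* Put $\hat x=x_k(1)$. By Lemma 3.1, $h(\hat x)=O(r_k^3)$ and $F(\hat x)=O(\varepsilon_kr_k^2)$. In particular, $h(\hat x)<\bar h$.

Suppose that $(h,f)(\hat x)\in\mathcal G_j$ for some $j\le k$ with $x_j\in U$. Then (3.2) yields
$$F(\hat x)+\frac{\nu+\gamma_f}{1-\gamma_h}\,h(\hat x)\ \ge\ F_j+\nu h_j\ \ge\ \kappa_0r_j^2\ \ge\ \kappa_0r_k^2 .$$
The left side is $O(\varepsilon_kr_k^2)$, which is a contradiction. The claim now follows from (3.3). □

**Lemma 3.3.** *Let $k$ be a record with $\varepsilon_k$ sufficiently small. The unit trial is rejected if and only if (2.4) holds and (2.5) fails at $\alpha=1$. In that case*
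$$|F_k|+\Delta_k+h_k^\psi=O(\varepsilon_kr_k^2). \tag{3.8}$$

*Proof.* Condition (2.3) holds near $x_*$ and $\alpha_k^{\min}<1$, so the unit trial is examined. By Lemma 3.2 it passes Step 3.2 and satisfies (2.6). This proves the equivalence.

By (3.7), $f_k-f(x_k(1))=\Delta_k+O(\varepsilon_kr_k^2)$. A rejection therefore forces $0<(1-\mu)\Delta_k=O(\varepsilon_kr_k^2)$. Again by (3.7), $F_k=\Delta_k+O(\varepsilon_kr_k^2)$. Finally, (2.4) gives $\kappa_hh_k^\phi<\sigma_{\max}^{(\tau-1)/2}\Delta_k^\tau$, so $h_k^\psi=O(\Delta_k)$. □

**Lemma 3.4.** *There is $\delta>0$ with the following property. Suppose that $k$ is a record, $\varepsilon_k\le\delta$, $h_k\le\delta r_k$, and the unit trial is rejected. Then:*

*(a) $\|\lambda_*\|h_k\ge\frac12\kappa_0r_k^2$;*

*(b) the second trial step size $\alpha\in[\tau_1,\tau_2]$ is accepted, $r_{k+1}=(1-\alpha+O(\varepsilon_k))r_k$, and $k+1$ is a record;*

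*(c) if also $\varepsilon_{k+1}\le\delta$, the unit trial of iteration $k+1$ is accepted.*

*Proof.* If $\kappa_1\delta^2\le\kappa_0$, then (3.2) gives $q_k\ge\kappa_0r_k^2$. By (3.1) and (3.8), $-\lambda_*^Tc_k=q_k+O(\varepsilon_kr_k^2)$. This proves (a).

The second step size satisfies $\alpha\ge\tau_1>\gamma_h\ge\alpha_k^{\min}$. By (a) and (3.5),
$$h(x_k(\alpha))=(1-\alpha+O(r_k))h_k<(1-\gamma_h)h_k .$$
So (2.6) holds. By (3.7) and (3.8), the actual reduction and $m_k(0)-m_k(\alpha d_k)$ both equal $\alpha(1-\alpha)q_k+O(\varepsilon_kr_k^2)$, while $\Delta_k=O(\varepsilon_kr_k^2)$. Thus $f$ decreases strictly, and (2.5) holds for either definition of $\Delta_k(\alpha)$.

By construction, $h_k<h_{\max}$, and for each block $\mathcal G_j$ of $\mathcal F_k$ we have $h_k\le(1-\gamma_h)h_j$ or $f_k\le f_j-\gamma_fh_j$. A point with strictly smaller $h$ and $f$ therefore passes Step 3.2. Hence $x_k(\alpha)$ is accepted, and (3.4) gives the rest of (b).

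For small $\delta$ we now have
$$F_{k+1}=-\alpha(1-\alpha)q_k+O(\varepsilon_kr_k^2)\le-\tfrac12\tau_1(1-\tau_2)\kappa_0r_{k+1}^2 .$$
This is incompatible with (3.8) at iteration $k+1$, which proves (c). □

**Theorem 3.5.** *Let Assumptions L hold for Algorithm 1, and let $\psi=\phi/\tau$.*

*(i) Suppose that $\psi\le1$, or that (E) holds and $\psi<3/2$. Then $x_{k+1}=x_k+d_k+w_k$ for all large $k$, and $r_{k+1}=o(r_k)$. Under (E), $r_{k+1}=O(r_k^2)$.*

*(ii) Suppose that $\psi\le2$, or that (E) holds and $\psi<3$, or that $m=1$ and $\lambda_*\ne0$. Then, from some iteration on, restoration is not invoked, each line search backtracks at most once, and no two consecutive unit trials are rejected. Moreover $r_{k+2}=o(r_k)$. Under (E), $r_{k+2}=O(r_k^2)$.*

*Proof.* We begin with (ii). Since $0<r_k\to0$, there are infinitely many records. Let $k$ be a large record. If the unit trial is accepted, then $r_{k+1}=O(\varepsilon_kr_k)$ by (3.4), so $k+1$ is a record.

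If the unit trial is rejected, then (3.8) gives
$$h_k=o(r_k^{2/\psi}),\qquad\text{and}\qquad h_k=O(r_k^{3/\psi})\ \text{ under (E)}. \tag{3.9}$$
In the first two cases of (ii), this yields $h_k=o(r_k)$. In the third case, (3.1) and (3.8) yield
$$|\lambda_*|h_k=|F_k-q_k|+O(r_k^3)=O(r_k^2). \tag{3.10}$$
So Lemma 3.4 applies in all three cases, and $k+1$ is again a record.

By induction, all large indices are records, and Lemma 3.4 gives the assertions on the line search. The errors eventually decrease, and at least one of any two consecutive steps is a unit step. Hence $r_{k+2}=O((\varepsilon_k+\varepsilon_{k+1})r_k)$, which proves (ii).

Under the hypotheses of (i), (3.9) gives $h_k=o(r_k^2)$ at rejections. For large $k$ this contradicts Lemma 3.4(a). Thus the unit trial is eventually always accepted, and (3.4) gives the rates. □

The first two lemmas also apply to the method of Wächter and Biegler [6, 9], taken with the correction $w_k$. We call this *Algorithm WB*. It differs from Algorithm 1 as follows.

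- It has $\sigma_k=0$ and $H_k$ positive definite on $\ker A_k$, so $d_k$ is the SQP step. Near $x_*$, restoration can be entered only from the line search.
- It tries $x_k+d_k$, then $x_k+d_k+w_k$, both with $\alpha=1$ in the tests, and then $x_k+\alpha d_k$ with $\alpha<1$.
- Conditions (2.4) and (2.5) are replaced by
$$g_k^Td_k<0\quad\text{and}\quad\alpha(-g_k^Td_k)^{s_f}>\kappa_hh_k^{s_\theta}, \tag{3.11}$$
$$f(x)\le f_k+\mu\alpha g_k^Td_k . \tag{3.12}$$

Its minimal step size has the two properties stated in Section 2. In particular, feasible iterates add no block to the filter, and (3.3) remains valid.

**Theorem 3.6.** *Let Assumptions L hold for Algorithm WB, and let $s_f>s_\theta>0$. Then $x_{k+1}\in\{x_k+d_k,\ x_k+d_k+w_k\}$ for all large $k$, and $r_{k+1}=o(r_k)$.*

*Proof.* Let $k$ be a large record. We show that $x_k(1)$ is accepted if it is tried. By Lemma 3.2, it suffices to prove (3.12) when (3.11) holds at $\alpha=1$.

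Put $\psi=s_\theta/s_f<1$. By (3.11), (3.6) and (3.1), $h_k^\psi=O(h_k+r_k^2)$. Multiplying by $h_k^{1-\psi}=o(1)$ gives $h_k=o(h_k+r_k^2)$, and hence $h_k=o(r_k^2)$. It follows that $q_k\ge\kappa_0r_k^2$ and $F_k=q_k+o(r_k^2)$. Lemma 3.1 now gives
$$f_k-f(x_k(1))=q_k+o(r_k^2),\qquad -g_k^Td_k=2q_k+o(r_k^2).$$
Since $\mu<1/2$, (3.12) holds.

Thus one of the first two trials is accepted. By (3.4), $r_{k+1}=O(\varepsilon_kr_k)$, so $k+1$ is a record. Induction completes the proof. □

## 4. SHARPNESS OF THE THRESHOLDS

In this section the step size is halved, that is, $\tau_1=\tau_2=1/2$. In Algorithm 1 we take $\sigma_k\equiv\sigma:=\sigma_{\min}$. The update rule of [7] permits this sequence once the lower bound assumed there is enforced. All other parameters are arbitrary and fixed.

Each example has the regular solution $x_*=0$ and starts sufficiently close to it. We first treat the Dennis–Moré condition.

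**Theorem 4.1.** *If $\psi>1$, there is a run of Algorithm 1 on a problem with quadratic data that satisfies Assumptions L, has $H_k\to W$, and rejects the unit trial at every even $k$. Along the even indices, $r_{k+1}/r_k\to1/2$.*

*Proof.* Let $x=(z,y)\in\mathbb R^2$ and
$$c(x)=y+y^2,\qquad f(x)=\tfrac12z^2+c(x).$$
Then $\lambda_*=1$ and $W=\operatorname{diag}(1,0)$. We use $H_k=\operatorname{diag}(a_k,0)$. The tangential step is $(t,0)$, where $z+a_kt+\sigma|t|t=0$. Any $t$ with $t/z$ close to $-1$ is obtained from $a_k=-z/t-\sigma|t|$, which is close to $1$.

The $y$-components of the steps are $d_y=-c/(1+2y)$ and $w_y=-d_y^2/(1+2y)$. They do not depend on $a_k$, and
$$c(x_k(1))=2d_yw_y+w_y^2=2c_k^3(1+O(h_k)). \tag{4.1}$$

Let $\Gamma=\{x: c(x)<0,\ z=\sqrt{-2c(x)}\}$, on which $f=0$. Suppose that $k$ is a record and $x_k\in\Gamma$. Put $\xi=1/|\log h_k|$ and choose $t=-(1+\xi)z_k$. Since $z_k^2=2h_k$,
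$$\Delta_k=\xi h_k+O(h_k^{3/2}),\qquad f(x_k(1))=\xi^2h_k+O(h_k^3)>0=f_k .$$
As $\psi>1$, (2.4) holds at $\alpha=1$. The unit trial is therefore rejected.

Since $h_k=O(r_k^2)$, Lemma 3.4 gives $x_{k+1}=x_k(1/2)$. Here $z_{k+1}=(1-\xi)z_k/2$ and $c_{k+1}=-(\frac12+o(1))h_k$.

By (4.1), the number $c'=c(x_{k+1}(1))$ is negative, is $O(h_k^3)$, and does not depend on $a_{k+1}$. In iteration $k+1$ choose
$$t=\sqrt{-2c'}-z_{k+1}=-(1+O(h_k))z_{k+1}.$$
The unit trial is accepted by Lemma 3.4(c), and $x_{k+2}\in\Gamma$. Starting from $x_0\in\Gamma$, induction gives the required run, with $a_k\to1$. □

**Theorem 4.2.** *If $\psi>2$, there is a run of Algorithm 1 on a convex quadratic program that satisfies Assumptions L, has $H_k\to W$, and takes the step size $1/2$ in every iteration. For this run, $r_{k+1}/r_k\to1/2$.*

*Proof.* Let $x=(z,y)$, $f=\frac12z^2$ and $c=y$, so that $W=\operatorname{diag}(1,0)$. Fix $\ell$ with $1<\ell<\min\{\psi/2,3/2\}$, and put $\beta=2^{-\ell}\in(\frac14,\frac12)$.

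Suppose that $x_k=(z,y)$ satisfies $y>0$ and $|z|=y^\ell$. Set
$$t=-2(1+\beta)z,\qquad H_k=\begin{pmatrix}1&a\\a&b\end{pmatrix},\qquad a=\frac{z+t+\sigma|t|t}{y}.$$
By (2.2), $d_k=(t,-y)$, and $w_k=0$. Choose $b$ so that
$$\Delta_k=-zt-\tfrac12t^2+aty-\tfrac12by^2-\tfrac13\sigma\|d_k\|^3=(1-2\beta)z^2 .$$
Since $\|d_k\|^3=o(z^2)$, we have $a=O(y^{\ell-1})$ and $b=O(y^{2\ell-2})$. Also,
$$m_k(0)-m_k(d_k/2)=-\tfrac14zt+\tfrac14\Delta_k+o(z^2)=(\tfrac34+o(1))z^2 .$$
Because $h_k^\psi=o(z^2)$, (2.4) holds at $\alpha=1$ and at $\alpha=1/2$.

The unit trial replaces $z$ by $-(1+2\beta)z$. It increases $f$ and is rejected. The point $x_k(1/2)=(-\beta z,y/2)$ reduces $f$ by $\frac12(1-\beta^2)z^2>\frac38z^2$, so it satisfies (2.5). The filter remains $\mathcal F_0$, and this point is accepted. It again lies on the curve $|z|=y^\ell$, so induction completes the proof. □

In the next two theorems $H_k$ is the exact Hessian at the least squares multiplier, and we can choose only the problem and the starting point. Recall that a set is *residual* if it contains a countable intersection of dense open sets.

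**Theorem 4.3.** *Let $\psi\ge3/2$. There are a problem in $\mathbb R^3$, with a cubic objective and one quadratic constraint, and an open set $\Omega$ with $x_*\in\overline\Omega$, for which the following holds. Every run of Algorithm 1 that starts in $\Omega$ and uses exact Hessians at least squares multipliers satisfies Assumptions L and (E). The starting points for which infinitely many unit trials are rejected form a residual subset of $\Omega$ of Lebesgue measure zero. For each of them, $\limsup r_{k+1}/r_k=1/2$.*

*Proof.* Write $x=(z,y)\in\mathbb C\times\mathbb R$ and define
$$p(x)=y(1-\operatorname{Re}z)+|z|^2,\qquad \Phi(z)=\tfrac12|z|^2+\tfrac{10\sigma}3\operatorname{Re}z^3,\qquad f=p+\Phi,\qquad c=\omega p,$$
where $\omega>0$ satisfies $\kappa_h\omega^\phi<\sigma^{(3\tau-1)/2}$. Then $\lambda_*=1/\omega$ and $W=\operatorname{diag}(1,1,0)$.

We drop the index $k$ and use the coordinates $z=\rho e^{i\theta}$, $y=\rho\eta$, with $|\eta|\le2$. Let
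$$\Omega=\{0<\rho<\bar\rho,\ |\eta|<1\},$$
where $\bar\rho<1$ is sufficiently small.

*Step 1: expansion of the trial points.* The vector $\nabla\Phi=(z+10\sigma\bar z^2,0)$ is $O(\rho)$, and so is the $z$-component of $\nabla p$. Hence
$$\omega\lambda=1+\frac{\nabla p^T\nabla\Phi}{\|\nabla p\|^2}=1+O(\rho^2),\qquad H=\nabla^2\Phi+O(\rho^2).$$
By (2.2), $v=t/\rho$ solves
$$\rho^{-1}P(g+Hn)+(PHP+I-P)v+\sigma\rho\|v\|v=0 .$$
The coefficients are smooth in $(\rho,\theta,\eta)$ up to $\rho=0$, where the equation becomes $(e^{i\theta},0)+v=0$. Its solution there is nonzero, so the implicit function theorem shows that $v$ is smooth. Thus $d$, $w$ and the trial points are smooth in $(\rho,\theta,\eta)$. Each remainder $O(\rho^j)$ in this step is therefore $\rho^j$ times a smooth function.

We have $t=(-z,0)+O(\rho^2)$ and $d=-x+O(\rho^2)$. The projector $P$ differs by $O(\rho)$ from the projector onto the $z$-plane. So (2.2) gives
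$$z+d_z+10\sigma(\bar z^2+2\bar z\,\bar d_z)=\sigma|z|z+O(\rho^3).$$
Moreover $p(x+d)=|z|^2-y\operatorname{Re}z+O(\rho^3)$, $w_y=-p(x+d)+O(\rho^3)$ and $w_z=O(\rho^3)$. The $z$-component of the unit trial is therefore
$$z^+=10\sigma\bar z^2+\sigma|z|z+O(\rho^3).$$
Since $p$ is quadratic,
$$p(x(1))=d^T\nabla^2p\,w+O(\rho^4)=-\rho^3\cos\theta\,(1-\eta\cos\theta)+O(\rho^4).$$
In particular, the $y$-component of $x(1)$ is $O(\rho^3)$. We also have $x(1/2)=x/2+O(\rho^2)$.

Let $T_0$ be the map given by one unit step. Let $T_1$ be the map given by a half step followed by a unit step. For $|\eta|\le1$, both have the form
$$(\rho,\theta,\eta)\mapsto\big(\rho^2S_1,\ \Theta(\theta)+\rho S_2,\ \rho S_3\big),\qquad \Theta(\theta)=-2\theta+\arg\big(1+\tfrac1{10}e^{3i\theta}\big), \tag{4.2}$$
with smooth $S_1,S_2,S_3$ and $S_1>0$. Here $|\Theta+2\theta|<0.11$ and $|\Theta'+2|\le1/3$. Furthermore,
$$f(T_lx)=-8^{-l}\rho^3\cos\theta\,(1-\eta\cos\theta)+O(\rho^4),\qquad l=0,1. \tag{4.3}$$
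For small $\bar\rho$, both maps send $\Omega$ into $\Omega\cap\{|\eta|\le1/2\}$, and the new radius is at most $\rho^{3/2}$.

*Step 2: the rejection set.* Let $\mathcal B$ be the set of points of $\Omega$ at which (2.4) holds and (2.5) fails for $\alpha=1$. It is open. We have $\varepsilon_k=O(r_k)$, $m=1$ and $\lambda_*\ne0$. Lemmas 3.3 and 3.4, together with (3.10), show by induction that every index of a run from $\Omega$ is a record. They also show that the run follows the map
$$T=T_1\ \text{ on }\mathcal B,\qquad T=T_0\ \text{ on }\Omega\setminus\mathcal B .$$
Hence the run converges and satisfies Assumptions L and (E). Rejections correspond to visits to $\mathcal B$, and each gives $r_{k+1}/r_k=\frac12+O(r_k)$.

We claim that, with angles taken modulo $2\pi$,
$$\{x\in\Omega:\ f(x)=0,\ |\theta-\pi|\le\pi/9\}\subset\mathcal B. \tag{4.4}$$
At such a point $p=-\Phi$. So $h\le\omega\rho^2$, $\eta=O(\rho)$ and $\|d\|=\rho+O(\rho^2)$. Expanding the cubic $\Phi$ about $z$ and using $\Phi(z+d_z)=O(\rho^4)$, we obtain
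$$\Delta=f(x)+\tfrac{10\sigma}3\operatorname{Re}d_z^3-\tfrac\sigma3\|d\|^3+O(\rho^4)=-\tfrac\sigma3(10\cos3\theta+1)\rho^3+O(\rho^4).$$
Since $\cos3\theta\le-1/2$, this gives $\Delta\ge\sigma\rho^3$. As $2\phi\ge3\tau$, the choice of $\omega$ implies (2.4). By (4.3), $f(T_0x)>0=f(x)$, so (2.5) fails. This proves (4.4).

*Step 3: stretching of curves.* Fix $\kappa\in(0,1]$ such that $\kappa(|S_2|+|S_3|)\le1/12$ for both maps. Call a curve in $\Omega$ *flat* if it is a $C^1$ graph over an interval of the lifted angle $\theta$, with $|d\rho/d\theta|\le\kappa$ and $|d\eta/d\theta|\le1$. Differentiating (4.2) along a flat curve gives
$$\Big|\frac{d\theta^+}{d\theta}+2\Big|\le\frac13+\frac1{12}+O(\rho),\qquad \frac{d\rho^+}{d\theta}=O(\rho),\qquad \Big|\frac{d\eta^+}{d\theta}\Big|\le\frac1{12}+O(\rho).$$
For small $\bar\rho$, both maps therefore take flat curves to flat curves. They stretch the angle by a factor between $3/2$ and $5/2$.

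A flat curve of angular length greater than $3\pi$ contains an arc on which $\theta$ runs through $[\frac\pi2-\frac1{20},\frac\pi2+\frac1{20}]$ modulo $2\pi$. By (4.3), $f\circ T_0$ changes sign on this arc. At a zero, the new angle is within $0.21+O(\rho)<\pi/9$ of $\pi$. By (4.4), the image of the curve under $T_0$ meets $\mathcal B$.

*Step 4: the set is residual.* Let $\Omega_N$ consist of the points having a neighborhood on which all orbits visit $\mathcal B$ at least $N$ times and make the same choices between $T_0$ and $T_1$ up to the $N$-th visit. This set is open, and $\Omega_0=\Omega$.

Assume that $\Omega_N$ is dense. Any nonempty open subset of $\Omega$ then contains a nonempty open set $D$ on which, for some $j$, the first $j$ choices are constant and include exactly $N$ visits.

Suppose that no $T^i(D)$ with $i\ge j$ meets $\mathcal B$. Then all later choices on $D$ are $T_0$. A short arc in $D$ with constant $\rho$ and $\eta$ is mapped to flat curves of unbounded angular length. By Step 3, a later image meets $\mathcal B$, which is a contradiction.

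Take the least $i\ge j$ for which $T^i(D)$ meets $\mathcal B$. On $D$, the map $T^i$ is a fixed composition of $T_0$ and $T_1$, so it is continuous. Hence $D\cap T^{-i}(\mathcal B)$ is a nonempty open subset of $\Omega_{N+1}$. By induction every $\Omega_N$ is dense. Every point of $\bigcap_N\Omega_N$ gives infinitely many rejections.

*Step 5: the set is null.* Let $(\rho_j,\theta_j,\eta_j)$ be the coordinates of $T^jx$ for $j\ge1$. If $T^{j+1}x\in\mathcal B$, then (3.8) gives $f(T^{j+1}x)=O(\rho_j^6)$. Since $|\eta_j|\le1/2$, (4.3) implies
$$|\cos\theta_j|\le C\rho_j\le C\bar\rho^{\,(3/2)^j}$$
for a constant $C$.

Fix a circle of starting points with constant $\rho$ and $\eta$. For each of the $2^j$ possible compositions, $\theta_j$ is a monotone function of $\theta$, with derivative of modulus between $1$ and $(5/2)^j$. So the last inequality holds on a set of angles of measure $O(5^j\bar\rho^{\,(3/2)^j})$. These bounds are summable. The Borel–Cantelli lemma and Fubini's theorem complete the proof. □

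**Theorem 4.4.** *If $\psi\ge3$, there is a run of Algorithm 1 on a problem with cubic data, using exact Hessians at least squares multipliers, that satisfies Assumptions L and (E) and takes the step size $1/2$ in every iteration. For this run, $r_{k+1}/r_k\to1/2$.*

*Proof.* Let $x=(s,y,z)\in\mathbb R^3$. For a constant $M\ge5$, define
$$p=(1+s)y+2Ms^2-5Ms^3,\qquad f=p+\tfrac12z^2,\qquad c=(s,p).$$
The least squares multiplier is identically $(0,1)$, so $H_k=W=\operatorname{diag}(0,0,1)$. The plane $z=0$ is invariant, and the tangential step vanishes there.

Consider a point of this plane with $s>0$ and $p=us^3$, where $u\in J=[M-1,M+1]$. Solving the linearized constraints gives $d_s=-s$, $d_y=O(s^2)$, $w_s=0$ and
$$p(x+d)=\frac{sy+2Ms^2-10Ms^3}{1+s},\qquad w_y=-\frac{p(x+d)}{1+s}=-2Ms^2+O(s^3).$$
The coefficient of $\alpha^3$ in $p(x+\alpha d)$ is $5Ms^3$, and $p$ is affine in $y$. Consequently,
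$$\begin{aligned}p(x(\alpha))&=(1-\alpha)p-5M\alpha^2(1-\alpha)s^3-\alpha^3sw_y\\&=\big[(1-\alpha)u-5M\alpha^2(1-\alpha)+2M\alpha^3+O(s)\big]s^3 .\end{aligned} \tag{4.5}$$
A half step thus maps $(s,u)$ to $(s/2,u^+)$, where
$$u^+-M=4(u-M)+O(s).$$

For small $s$, the image of $J$ under the continuous map $u\mapsto u^+$ covers $J$. Fix a small $s_0>0$ and consider repeated half steps. The sets $\{u_0: u_0,\dots,u_k\in J\}$ are nonempty, compact and nested. Hence some $u_0$ has $u_k\in J$ for all $k$.

We verify that Algorithm 1 follows this sequence. We have $h\le2s$ and
$$m(0)-m(\alpha d)=\alpha p-\tfrac13\sigma\alpha^3\|d\|^3=\big(\alpha u-\tfrac13\sigma\alpha^3+O(s)\big)s^3 .$$
Take $M$ large and then $s_0$ small. For $\alpha\in\{1,\frac12\}$ and either definition of $\Delta(\alpha)$,
$$\tfrac13Ms^3\le\Delta(\alpha)\le(M+1)s^3 .$$
Since $\phi\ge3\tau$, (2.4) holds at both step sizes when $M$ is large.

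By (4.5), $f(x(1))=(2M+O(s))s^3>f(x)$, so the unit trial is rejected. The half step reduces $f$ by
$$(u-u^+/8)s^3\ge\tfrac18(7M-9)s^3\ge\tfrac12(M+1)s^3,$$
so it satisfies (2.5). The filter remains $\mathcal F_0$, and the half step is accepted. Finally, $r_k=s_k(1+o(1))$. □

**Theorem 4.5.** *If $0<s_f\le s_\theta$, there is a run of Algorithm WB on a problem with quadratic data that satisfies Assumptions L, has $H_k=\nabla^2_{xx}\mathcal L(x_k,\lambda_*)$, and takes the step size $1/2$ in every iteration. For this run, $r_{k+1}/r_k\to1/2$.*

*Proof.* Choose $b\in(0,\frac12)$ with $\frac12-b=\frac56\mu(1-b)$. For $x=(z,y)\in\mathbb R^2$ and $\omega>0$, put
$$p=y+bz^2,\qquad f=p+\tfrac12z^2,\qquad c=\omega p .$$
Then $H_k=W=\operatorname{diag}(1,0)$, $d_z=-z$ and $p(x+\alpha d)=(1-\alpha)p+\alpha^2bz^2$. The parabola $p=-bz^2$ is therefore invariant under $x\mapsto x+d/2$. On it,
$$h=\omega bz^2,\qquad -g^Td=(1-b)z^2,\qquad f=(\tfrac12-b)z^2=\tfrac56\mu(-g^Td).$$
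Since $s_f\le s_\theta$, a sufficiently small $\omega$ makes (3.11) hold for $\alpha\in\{1,\frac12\}$ and $0<|z|\le1$.

We have $f(x+d)=bz^2>0$, and $f(x+d+w)=O(|z|^3)$ by Lemma 3.1. Both trials reduce $f$ by at most $(\frac56\mu+o(1))(-g^Td)$, so both violate (3.12). The half step reduces $f$ by
$$\tfrac34f=\tfrac58\mu(-g^Td)>\tfrac12\mu(-g^Td).$$
The filter remains $\mathcal F_0$, so the half step is accepted. Any starting point on the parabola with small $z\ne0$ gives the required run. □

## 5. CONCLUSION

For runs of the line search filter sequential adaptive cubic regularization algorithm that converge to a regular solution, the guaranteed rate depends on the switching exponents only through $\psi=\phi/\tau$. The thresholds for one-step and two-step fast convergence are $1$ and $2$ under the Dennis–Moré condition. They are $3/2$ and $3$ with exact Hessians. Between the two thresholds, a single backtracking step moves the iterate away from the optimal level set, and the next unit trial is accepted.

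The Wächter–Biegler method has no such intermediate range. It converges Q-superlinearly for $s_f>s_\theta$ and can converge linearly otherwise, even with exact second derivatives.

The matrices in Theorems 4.1 and 4.2 were constructed to satisfy the Dennis–Moré condition. We have not determined whether a specific quasi-Newton update, such as BFGS, admits larger exponents.
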